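# Learning with Stochastic Inputs and Adversarial Outputs from Few Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lazaric and Munos showed that a class of VC-dimension $d$ can be learned with regret $O(\sqrt{dn\log n})$ when the inputs are i.i.d. from an unknown distribution and the labels are adversarial. Their forecaster enumerates $n^{O(d)}$ experts. Buzaglo and Hazan recently obtained regret $\widetilde O(\sqrt{dn})$ by solving one empirical risk minimization (ERM) problem in each of the $n$ rounds. We show that most rounds need no optimization at all. Let $L^*\le n$ be the expected loss of the best hypothesis. We give a proper forecaster whose regret and *total* number of ERM calls are both $\widetilde O(\sqrt{dL^*}+d)$. The labels may react to the inputs, but not to the forecaster's random choices. We also prove a trade-off between regret and calls, and a lower bound that matches it up to logarithmic factors when $d\asymp\log n$. Against adversaries that also react to the predictions, we obtain regret $\widetilde O(\sqrt{dL^*}+d)$ with one call per round.

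*Key words:* Online Learning, Hybrid Stochastic-Adversarial Learning, Oracle Complexity, Small-Loss Bounds

## 1. Introduction

**Motivation and relevance.** A deployed classifier often serves a stable population whose behaviour changes without warning. Evaluating the classifier is cheap, while retraining it is expensive. It is therefore natural to ask how often a learner must retrain in order to keep up with arbitrary changes in the labels.

**Definition of the general problem.** We work in the hybrid model of Lazaric & Munos (2012). The inputs $x_1,\dots,x_n$ are i.i.d. from an unknown distribution, and an adversary supplies binary labels $y_t$. With $\ell_t(h)=\mathbb I\{h(x_t)\ne y_t\}$, a learner playing $h_1,\dots,h_n\in\mathcal H$ has regret

$$R_n=\sum_{t=1}^n\ell_t(h_t)-L_n^*,\qquad L_n^*=\min_{h\in\mathcal H}\sum_{t=1}^n\ell_t(h).$$

The learner accesses $\mathcal H$ through an ERM oracle, and $Q_n$ denotes its total number of calls. We write $L^*=\mathbb E L_n^*$.

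**Results so far.** *Enumeration.* Theorem 3 of Lazaric & Munos (2012) gives $R_n=O(\sqrt{dn\log n})$ with high probability, using exponential weights over $n^{O(d)}$ experts. The sequential covers of Wu et al. (2023) and Wu & Szpankowski (2026) also yield small-loss bounds, again by enumeration.

*Oracles.* Wu et al. (2024) obtained oracle-efficient regret $\widetilde O(n^{3/4})$. Buzaglo & Hazan (2026) improved this to $O(\sqrt{dn}\log^{5/2}n)$ with $n$ calls, answering the efficiency question of Lazaric and Munos.

**Contributions.**

*(i)* Our main result (Theorem 1) is a forecaster with

$$\mathbb E R_n=\widetilde O(\sqrt{dL^*}+d)\qquad\text{and}\qquad \mathbb E Q_n=\widetilde O(\sqrt{dL^*}+d).$$

Even in the worst case, the number of calls falls from $n$ to $\widetilde O(\sqrt{dn})$. Both bounds also hold with high probability (Theorem 3).

*(ii)* When $L^*\le L$ and $d\le q\le\sqrt{dL}$, regret $\widetilde O(dL/q)$ is achievable with $\widetilde O(q)$ calls. Conversely, $q\le L/8$ calls force regret at least $n^{-8/d}L/(96q)-1$ (Theorem 2). Hence the exponent $1/2$ in the number of calls cannot be lowered for all VC classes.

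*(iii)* The results above concern labels that do not depend on the learner's random choices. For fully adaptive labels we obtain regret $\widetilde O(\sqrt{dL^*}+d)$ with one call per round (Theorem 4). For classification, this replaces $n$ by $L^*$ in the leading term of the Buzaglo–Hazan bound.

Our logarithmic factors are larger than those of the enumeration methods. The new ingredient is a test, costing one call, which certifies that the current perturbed leader can be kept for a whole block of rounds.

**Outline.** Section 2 fixes the model, and Section 3 presents and analyzes the forecaster. Section 4 contains the trade-off and the lower bound. Section 5 gives two extensions. Sections 6 and 7 discuss related work and open questions.

## 2. The Problem

**Notation.** The class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ has VC-dimension at most $d$. The learner knows $d$ and $n$, where $n\ge2$ and $1\le d\le n$. The *trace* of a hypothesis on a list of points is its vector of values there. By Sauer's lemma, $T$ points carry at most $(T+1)^d$ traces. For the input distribution $P$ and a set $I$ of rounds, put

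$$\Delta(h,h')=P(h\ne h'),\qquad D_I(h,h')=\sum_{s\in I}\mathbb I\{h(x_s)\ne h'(x_s)\},\qquad L_t(h)=\sum_{s\le t}\ell_s(h).$$

We abbreviate $D_{\{1,\dots,t\}}$ to $D_t$. The letter $C$ denotes universal constants, and $\widetilde O$ hides powers of $\log n$. We make the usual measurability assumptions, which hold for example when $\mathcal H$ is countable.

**The protocol.** In round $t$ the input $x_t\sim P$ is revealed, the learner chooses $h_t$ while the adversary chooses $y_t$, and then $y_t$ is revealed. An adversary is *oblivious* if $y_t$ is a function of $x_1,\dots,x_t$ and of its private randomness. It is *adaptive* if $y_t$ may also depend on $h_1,\dots,h_{t-1}$. In particular, an oblivious adversary may react to every input seen so far.

Adversaries are oblivious except in Section 5.2. In the upper bounds we condition on their private randomness, which is harmless because the bounds are concave in $L^*$.

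**The oracle.** Given points $z_i$ and real weights $w_i$, the oracle returns a minimizer of $\sum_iw_ih(z_i)$ over $\mathcal H$, using a fixed tie-breaking rule. This is weighted ERM for the zero-one loss. A returned hypothesis can be evaluated at later inputs without further calls.

## 3. A Lazy Hybrid Stochastic-Adversarial Algorithm

### 3.1. The Certified Lazy Leader forecaster

Let $\zeta_1,\zeta_2,\dots$ be i.i.d. with the Laplace law $\lambda$, whose density is $\frac12e^{-|z|}$. Each $\zeta_s$ is drawn once and then kept. Put $Z_I(h)=\sum_{s\in I}\zeta_sh(x_s)$ and $Z_t=Z_{\{1,\dots,t\}}$. For $\eta\in(0,1]$, define the score, the leader and the gap by

$$F_t=\eta L_t+Z_t,\qquad g_t=\text{the oracle's minimizer of }F_t,\qquad \gamma_t(h)=F_t(h)-F_t(g_t).$$

These are defined for every $t$, whether or not the learner computes them. The hypothesis $g_0$ is arbitrary.

For a sufficiently large universal constant $C_0$, set

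$$u=C_0d\log n,\quad K=3\log n,\quad \delta=\frac1{K+2},\quad b=\frac{64u}{\eta^2},\quad a_{t,m}=\frac{2\eta m}{\delta t}.$$

A pair $(t,m)$ is *admissible* if $t\ge1$, $m$ is a power of two dividing $t$, and $t+m\le n$. It is *certified* if $m=1$ or

$$\gamma_t(h)\ \ge\ a_{t,m}\big(D_t(h,g_t)-b\big)\qquad\text{for all }h\in\mathcal H. \tag{1}$$

The function $F_t(h)-a_{t,m}D_t(h,g_t)$ is affine in $h(x_1),\dots,h(x_t)$. Minimizing it therefore decides (1) with one oracle call.

**Algorithm 1: Certified Lazy Leader (CLL)**

1. Play $g_0$ in round 1 and set $t=1$.
2. While $t<n$:
   - Compute $g_t$, and take the largest $m$ for which $(t,m)$ is admissible.
   - While $(t,m)$ is not certified, halve $m$.
   - Play $g_t$ in rounds $t+1,\dots,t+m$, and set $t\leftarrow t+m$.

The bounds will be expressed through

$$\widehat\Lambda=\sqrt{uL_n^*}+u/\eta,\qquad \Lambda=\sqrt{uL^*}+u/\eta\ \ge\ \mathbb E\widehat\Lambda .$$

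### 3.2. Localization of the leader

For the analysis, extend $(x_s,\zeta_s)$ to an infinite i.i.d. sequence. Let $\mathcal E_x$ and $\mathcal E_\zeta$ be the events that, for all intervals $I\subseteq[1,111n]$ and all $h,h'\in\mathcal H$,

$$\mathcal E_x:\quad \tfrac12|I|\Delta(h,h')-u\le D_I(h,h')\le2|I|\Delta(h,h')+u,$$

$$\mathcal E_\zeta:\quad |Z_I(h)-Z_I(h')|\le\sqrt{uD_I(h,h')}+u .$$

For large $C_0$, each event fails with probability at most $n^{-6}$. For $\mathcal E_\zeta$ this holds conditionally on any inputs.

The first claim follows from the relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). Consider a class of sets with growth function $S$ and an i.i.d. sample of size $m$, and let $v=\log(4S(2m)/\alpha)$. With probability at least $1-2\alpha$, every set in the class with probability $p$ and sample count $D$ satisfies $mp-D\le2\sqrt{mpv}$ and $D-mp\le2\sqrt{Dv}$. For the sets $\{h\ne h'\}$ we have $S(2m)\le(2m+1)^{2d}$, and we take a union bound over intervals.

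The second claim follows from

$$\mathbb Ee^{\theta\zeta}=(1-\theta^2)^{-1}\le e^{2\theta^2}\qquad(|\theta|\le1/2), \tag{2}$$

Chernoff's bound, and a union bound over intervals and pairs of traces.

We also need scores in which the latest inputs carry noise but no label. In Lemmas 1–3, fix $1\le t\le n$ and $t\le T\le111t$, put

$$F=F_{t,T}=\eta L_t+Z_T,$$

and let $g$ minimize $F$. Its trace on $x_1,\dots,x_T$ is almost surely unique.

**Lemma 1.** *We have $\mathbb E[-Z_T(g)]\le C\Lambda$. If $T=t$, then $uL_t(g)\le C\widehat\Lambda^2$ on $\mathcal E_\zeta$.*

*Proof.* Choose a minimizer $h^*$ of $L_t$ without reference to the noise. Then $L_t(h^*)\le L_n^*$ and $\mathbb EZ_T(h^*)=0$. Let $\xi=Z_T(h^*)-Z_T(g)$. Optimality of $g$ gives $\xi\ge0$ and $L_t(g)\le L_n^*+\xi/\eta$. Wherever two hypotheses disagree, one of them errs, so

$$D_t(g,h^*)\le2L_n^*+\xi/\eta.$$

On $\mathcal E_x$, or whenever $T=t$, we have $D_T\le C(D_t+u)$. If $\mathcal E_\zeta$ holds as well, then

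$$\xi\le C\sqrt{u\,(L_n^*+\xi/\eta+u)},$$

and hence $\xi\le C\widehat\Lambda$. The second statement follows from $uL_t(g)\le uL_n^*+u\xi/\eta$.

Outside $\mathcal E_x\cap\mathcal E_\zeta$, use $\xi\le\sum_{s\le T}|\zeta_s|$. By Cauchy–Schwarz, this event contributes at most $C$ to $\mathbb E\xi$. Thus $\mathbb E[-Z_T(g)]=\mathbb E\xi\le C\Lambda$. □

### 3.3. Stability over one round

Define the margin at a point $x$ by

$$\Gamma(x)=\Gamma_{t,T}(x)=\min\{F(h)-F(g):h(x)\ne g(x)\},\qquad \min\emptyset=\infty .$$

For $r\ge0$, let $V_r=P(\Gamma\le r)$ and $B_r=\{i\le T:\Gamma(x_i)\le r\}$. The set $\{\Gamma\le r\}$ is the disagreement region of $\mathcal N_r=\{h:F(h)\le F(g)+r\}$, that is, the set of points at which two members of $\mathcal N_r$ differ.

The next lemma adapts the hold-out argument of Buzaglo & Hazan (2026) to our noise.

**Lemma 2.** *For every $r\ge0$,*

$$\mathbb EV_r\le \frac{C\log n}{T}\big(d+\mathbb E|B_r|\big).$$

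*Proof.* Up to an additive constant, $F(h)=\sum_{i\le T}(c_i+\zeta_i)h(x_i)$ with $c_i\in\{0,\pm\eta\}$. Put

$$B=B_r,\qquad J=\{i\notin B:(2g(x_i)-1)\zeta_i>1\},\qquad v=(g(x_i))_{i\notin J},$$

and define

$$\mathcal C=\Big\{h\in\mathcal H:\ h(x_i)=v_i\text{ for }i\notin B\cup J,\ \ \sum_{i\in B}(c_i+\zeta_i)(h(x_i)-v_i)\le r\Big\}. \tag{3}$$

Then $\mathcal C=\mathcal N_r$. Indeed, members of $\mathcal N_r$ agree with $g$ at all indices outside $B$, so they belong to $\mathcal C$. Conversely, disagreeing with $g$ at an index of $J$ only lowers the score, so members of $\mathcal C$ belong to $\mathcal N_r$.

Fix $\varepsilon\in(0,1)$. Now regard $B$, $(c_i)_{i\in B}$, $J$ and $v$ as deterministic, with $|B|=k$, and define $\mathcal C$ by (3). If $|B_r|=k$ and $V_r>\varepsilon$, then some such choice satisfies all of the following:

(a) $v$ is a trace of $\mathcal H$ on $(x_i)_{i\notin J}$.

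(b) $(2v_i-1)\zeta_i\le1$ for all $i\notin B\cup J$.

(c) The disagreement region of $\mathcal C$ has probability greater than $\varepsilon$.

(d) For each $i\in J$, all $h\in\mathcal C$ have the same value $h(x_i)$, and $(2h(x_i)-1)\zeta_i>1$.

Let $p=\mathbb P(\zeta>1)=1/(2e)$. The variables $(x_i,\zeta_i)_{i\notin J}$ determine $\mathcal C$ and the events (a)–(c). Given these variables, and on (c), event (d) has probability at most $(p(1-\varepsilon))^{|J|}$. Event (b) is independent of (a) and has probability $(1-p)^{T-k-|J|}$. Summed over $v$, the probabilities of (a) total at most $(T+1)^d$.

Sum over $J$ by the binomial theorem, and then over $B$ and $(c_i)_{i\in B}$. This gives

$$\mathbb P(|B_r|=k,\ V_r>\varepsilon)\le(3T)^k(T+1)^d(1-p\varepsilon)^{T-k}.$$

Take $\varepsilon_k=C(k+d)\log n/T$ with $C$ large. If $\varepsilon_k\ge1$, then $V_r>\varepsilon_k$ is impossible. Otherwise $k\le T/2$, and the right side at $\varepsilon=\varepsilon_k$ is at most $1/(T(T+1))$. Thus $V_r\le\varepsilon_{|B_r|}$ except with probability at most $1/T$. □

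**Lemma 3.** *We have $\mathbb Ee^{-\Gamma(x_{T+1})}\le C\Lambda\log n/T$.*

*Proof.* Fix $i\le T$ and condition on everything except $\zeta_i$. There is a $\tau\in[-\infty,\infty]$ such that

$$\min_{h(x_i)=1}F(h)-\min_{h(x_i)=0}F(h)=\zeta_i-\tau.$$

Almost surely, $\Gamma(x_i)=|\zeta_i-\tau|$ and $g(x_i)=\mathbb I\{\zeta_i<\tau\}$. Direct integration against the Laplace density gives

$$\mathbb Ee^{-|\zeta-\tau|}=\tfrac12(1+|\tau|)e^{-|\tau|}=\mathbb E\big[-\zeta\,\mathbb I\{\zeta<\tau\}\big],$$

with all terms zero when $\tau$ is infinite. Summing over $i$ and using Lemma 1,

$$\mathbb E\sum_{i\le T}e^{-\Gamma(x_i)}=\mathbb E[-Z_T(g)]\le C\Lambda.$$

The input $x_{T+1}$ is independent of $F$. By Lemma 2,

$$\mathbb Ee^{-\Gamma(x_{T+1})}=\int_0^\infty e^{-r}\,\mathbb EV_r\,dr\le\frac{C\log n}T\Big(d+\mathbb E\sum_{i\le T}e^{-\Gamma(x_i)}\Big).$$

The claim follows since $d\le\Lambda$. □

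### 3.4. Stability over a block

The cost of keeping $g_t$ for $m$ rounds will be $\gamma_{t+m}(g_t)$. A uniform deviation bound would charge about $d\log n$ for each block, which is too much. Instead, we use the certificate to cancel the drift that the labels can create. We then compare what remains with a block of pure noise.

**Lemma 4.** *For every admissible $(t,m)$,*

$$\mathbb E\big[\gamma_{t+m}(g_t)\,\mathbb I\{(t,m)\text{ is certified}\}\big]\le C\,\frac mt\,\Lambda\log n .$$

*Proof.* Put $f_h=\mathbb I\{h\ne g_t\}$, and $\zeta_s'=(2g_t(x_s)-1)\zeta_s$ for $s>t$. Given the first $t$ rounds, the pairs $(x_s,\zeta'_s)$ are i.i.d. with law $P\otimes\lambda$. Whatever the labels in the block,

$$\gamma_{t+m}(g_t)\le\sup_h\Big[\sum_{s=t+1}^{t+m}(\eta+\zeta'_s)f_h(x_s)-\gamma_t(h)\Big]. \tag{4}$$

For $m=1$, the right side is at most $(1+\zeta'_{t+1}-\Gamma_{t,t}(x_{t+1}))_+$. Since $\mathbb E(\zeta-z)_+\le e^{-z}$ for all real $z$, Lemma 3 proves the claim. Now let $m\ge2$.

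*Step (i): cancelling the drift.* Define

$$Y=\sup_h\Big[\sum_{s=t+1}^{t+m}(\eta+\zeta'_s)f_h(x_s)-\eta m\Delta(h,g_t)-(1-\delta)\gamma_t(h)\Big].$$

Taking $h=g_t$ shows that $Y\ge0$. If (1) and $\mathcal E_x$ hold, then for every $h$,

$$\eta m\Delta(h,g_t)\le\frac{2\eta m}t\big(D_t(h,g_t)+u\big)\le\delta\gamma_t(h)+\frac{2\eta m}t(b+u).$$

In that case (4) is at most $Y+130\,m\Lambda/t$. In every case it is at most $Y+m$. Since $\mathbb P(\mathcal E_x^c)\le n^{-6}$, it remains to bound $\mathbb EY$.

*Step (ii): symmetrization.* In this step and the next, condition on the first $t$ rounds. For a real function $X$ on $\mathcal H$, let

$$\varphi(X)=\sup_h[X(h)-\gamma_t(h)].$$

This functional is convex, and it is nonnegative whenever $X(g_t)=0$.

We have $Y\le\sum_{s=t+1}^{t+m}(1+|\zeta'_s|)$. Hence the event that some $|\zeta'_s|$ in the block exceeds $K$ contributes at most $me^{-K}(2m+K)\le Cm/t$ to $\mathbb EY$.

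Conditionally on the complementary event, the variables $(\eta+\zeta'_s)/(1-\delta)$ are i.i.d. with a law $\nu$ of mean $\eta/(1-\delta)$. Thus $Y/(1-\delta)$ is $\varphi$ applied to a centered sum. Replace the centering by an independent copy of the sum. Jensen's inequality gives

$$\mathbb EY\le A+\frac{Cm}t,\qquad A=\mathbb E\,\varphi\Big(h\mapsto\sum_{i=1}^m\big(w_if_h(z_i)-w_i'f_h(z_i')\big)\Big), \tag{5}$$

where $w_i,w_i'\sim\nu$ and $z_i,z_i'\sim P$ are all independent.

*Step (iii): comparison with pure noise.* Suppose $|z|\le K$ and $w=(\eta+z)/(1-\delta)$. Then

$$|w|\le(1+|z|)\Big(1+\frac1{K+1}\Big)\le|z|+2.$$

Since $e^{-K}\le\delta$, the density of $\nu$ at $w$ is

$$\frac{1-\delta}{1-e^{-K}}\cdot\frac12e^{-|z|}\le e^2\cdot\frac12e^{-|w|}.$$

Let $\check\nu$ be the reflection of $\nu$, and put $\mu=\frac12(\nu\otimes\check\nu+\check\nu\otimes\nu)$. As $e^4<55$, there is a probability measure $\mu'$ such that

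$$\lambda\otimes\lambda=\tfrac1{55}\mu+\tfrac{54}{55}\mu'.$$

Both $\mu$ and $\mu'$ are invariant under negation, so both have mean zero.

Generate $\zeta'_{t+1},\dots,\zeta'_{t+110m}$ as $55m$ independent pairs from this mixture. The number of pairs drawn from $\mu$ is binomial with integer mean $m$, so it is at least $m$ with probability at least $1/2$.

Condition on a choice of components for which this occurs. By Jensen's inequality, discarding all pairs except $m$ of those drawn from $\mu$ cannot increase the expectation of $\varphi$. The remaining sum has exactly the law of the sum in (5). For all other choices of components we use $\varphi\ge0$. Therefore

$$A\le2\,\mathbb E\,\varphi\Big(h\mapsto\sum_{s=t+1}^{t+110m}\zeta'_sf_h(x_s)\Big). \tag{6}$$

*Step (iv): telescoping.* We have $\zeta'_sf_h(x_s)=\zeta_s(g_t(x_s)-h(x_s))$. The value of $\varphi$ in (6) is therefore $F_{t,t+110m}(g_t)-\min F_{t,t+110m}$. Its unconditional expectation is

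$$\begin{aligned}
\mathbb E\min F_{t,t}-\mathbb E\min F_{t,t+110m}
&\overset{(a)}{=}\frac12\sum_{T=t}^{t+110m-1}\mathbb Ee^{-\Gamma_{t,T}(x_{T+1})}\\
&\overset{(b)}{\le}C\,\frac mt\,\Lambda\log n .
\end{aligned}$$

(a) Adding $\zeta h(x)$ to a score with minimizer $g$ lowers its minimum by $((2g(x)-1)\zeta-\Gamma(x))_+-\zeta g(x)$. The mean of this quantity over $\zeta$ is $\frac12e^{-\Gamma(x)}$.

(b) Lemma 3 applies because $m\le t$.

Together with (5), (6) and Step (i), this proves the lemma. □

It remains to show that the test rarely fails. We translate the noise in favour of the leader, as in the isolation and anti-concentration arguments of Beier & Vöcking (2006) and Block et al. (2022). Translating only the coordinates on which the leader errs gives the dependence on $L^*$.

**Lemma 5.** *An admissible pair $(t,m)$ violates (1) with probability at most $Ca_{t,m}\Lambda+3n^{-6}$.*

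*Proof.* Condition on all inputs and labels, and write $a=a_{t,m}$. It suffices to prove the bound with $\widehat\Lambda$ in place of $\Lambda$. We may assume $a\widehat\Lambda\le1/4$, which implies $a\le\eta/4$. Let $M(h)=\{i\le t:h(x_i)\ne y_i\}$, and consider the event

$$\mathcal G=\big\{\gamma_t(h)\ge4a\,|M(g_t)\setminus M(h)|\ \text{ for all }h\big\}.$$

On noise vectors with a unique minimizing trace, define a map by adding $4a(2y_i-1)$ to $\zeta_i$ for every $i\in M(g_t)$. This increases $F_t(h)-F_t(g_t)$ by exactly $4a|M(g_t)\setminus M(h)|$. The minimizing trace is thus preserved. Consequently the map is injective, it is a translation on each of finitely many pieces, and its image lies in $\mathcal G$. Changing variables,

$$\mathbb P(\mathcal G)\ge\mathbb E\exp\Big(-\sum_{i\in M(g_t)}U_i\Big),\qquad U_i=|\zeta_i+4a(2y_i-1)|-|\zeta_i| .$$

The $U_i$ are independent, with $|U_i|\le4a$ and $\mathbb EU_i=4a+e^{-4a}-1\le8a^2$. By Hoeffding's inequality, except with probability $(n+1)^de^{-u/2}\le n^{-6}$, every $h$ satisfies

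$$\sum_{i\in M(h)}U_i\le8a^2L_t(h)+4a\sqrt{uL_t(h)} .$$

On $\mathcal E_\zeta$, Lemma 1 bounds the right side at $h=g_t$ by $Ca\widehat\Lambda$. Hence $\mathbb P(\mathcal G)\ge1-Ca\widehat\Lambda-2n^{-6}$.

We finish by checking (1) on $\mathcal G\cap\mathcal E_\zeta$. Only hypotheses with $D=D_t(h,g_t)>b$ matter. If $|M(g_t)\setminus M(h)|\ge D/4$, then $\mathcal G$ gives $\gamma_t(h)\ge aD$. Otherwise

$$L_t(h)-L_t(g_t)=D-2|M(g_t)\setminus M(h)|\ge D/2.$$

Since $D>64u/\eta^2$, it follows that $\gamma_t(h)\ge\eta D/2-\sqrt{uD}-u\ge\eta D/4\ge aD$. □

### 3.5. Regret and number of calls

**Theorem 1.** *For every $P$, every oblivious adversary and every $\eta\in(0,1]$, CLL satisfies*

$$\mathbb ER_n\le C\Big(\frac{\sqrt{dL^*\log n}}{\eta}+\frac{d\log n}{\eta^2}\Big)\log^3n,\qquad \mathbb EQ_n\le C\Big(\eta\sqrt{dL^*\log n}+d\log n\Big)\log^3n .$$

*In particular, with $\eta=1$ both quantities are $\widetilde O(\sqrt{dL^*}+d)$, without knowledge of $L^*$.*

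*Proof.* For each power of two $m$, the admissible values of $t$ are multiples of $m$. Hence

$$\sum_{(t,m)\text{ admissible}}\frac mt\le C\log^2n. \tag{7}$$

Let $G$ be the sum of $\gamma_{t+m}(g_t)$ over the blocks played, including the initial block $(0,1)$. On each block,

$$F_{t+m}(g_t)-F_t(g_t)=\min F_{t+m}-\min F_t+\gamma_{t+m}(g_t).$$

Summing over the blocks gives

$$\sum_{s=1}^n\big(\eta\ell_s(h_s)+\zeta_sh_s(x_s)\big)=\min F_n+G. \tag{8}$$

Therefore

$$\eta\,\mathbb ER_n\overset{(a)}{\le}\mathbb EG\overset{(b)}{\le}2+\sum_{(t,m)\text{ admissible}}C\,\frac mt\,\Lambda\log n\overset{(c)}{\le}C\Lambda\log^3n.$$

(a) The variable $\zeta_s$ is independent of $(h_s,x_s)$. Evaluating $F_n$ at a minimizer of $L_n$ gives $\mathbb E\min F_n\le\eta L^*$.

(b) The initial block contributes at most $1+|\zeta_1|$. Every other block played is certified. Gaps are nonnegative, so we may sum Lemma 4 over all admissible pairs.

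(c) This is (7).

To count calls, note that the algorithm begins with the $O(\log n)$ maximal dyadic intervals $(t,t+m]$ contained in $(1,n]$. Each failed test splits one interval in two, and each block played uses at most two further calls. If $N$ tests fail, then $Q_n\le3N+C\log n$. Lemma 5 and (7) give $\mathbb EN\le C\eta\Lambda\log^3n$. Substituting the definition of $\Lambda$ completes the proof. □

## 4. Computational Complexity

Every query made by CLL involves only inputs already observed. Between calls, the learner evaluates a single hypothesis per round.

The parameter $\eta$ trades calls for regret. If $L^*\le L$ and $d\le q\le\sqrt{dL}$, then the choice $\eta=q/\sqrt{dL}$ gives

$$\mathbb EQ_n=\widetilde O(q),\qquad\mathbb ER_n=\widetilde O(dL/q). \tag{9}$$

We now show that this inverse dependence on $q$ is necessary. An *oracle forecaster* knows $\mathcal X$, $n$ and $d$, but obtains information about $\mathcal H$ only from the oracle and the data. It may use unlimited computation and predict by any rule, proper or not.

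**Theorem 2.** *Let $q$ and $L$ be positive integers with $8q\le L\le n$. Suppose that an oracle forecaster satisfies $\mathbb EQ_n\le q$ on every instance with $VC(\mathcal H)\le d$, an oblivious adversary, and $L^*\le L$. Then on some such instance,*

$$\mathbb ER_n\ge\frac{n^{-8/d}L}{96\,q}-1 .$$

*Proof.* We may assume that the right side is positive, since realizable labels give nonnegative regret.

*Step (i): a random instance.* Let $\mathcal X=\{0,1,\dots,n^4\}$. An input equals $0$ with probability $1-L/n$, and is otherwise uniform on the remaining points. Call a round *informative* if its input is nonzero.

Put $\varepsilon=\frac12n^{-8/d}$. Draw $n^3+1$ independent functions, each vanishing at $0$ and having independent Bernoulli$(\varepsilon)$ values elsewhere. Let $\mathcal H_0$ consist of the first $n^3$ functions, let $h^*$ be the last, and put $\mathcal H=\mathcal H_0\cup\{h^*\}$. The oracle breaks ties lexicographically by truth table.

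Shattering $d+1$ points requires $d+1$ distinct functions, each equal to one on a prescribed $d$ of these points. Hence

$$\mathbb P(VC(\mathcal H)>d)\le\big(n^4(n^3+1)\varepsilon^d\big)^{d+1}\le n^{-2}.$$

Let $w=\lfloor L/(8q)\rfloor\ge L/(16q)$. Divide the first $8qw$ informative rounds into $8q$ consecutive windows of $w$ informative rounds each, and choose a window index $j$ uniformly. The labels are generated as follows:

- Input $0$ has label $0$.
- Informative rounds outside window $j$ have independent fair labels.
- In window $j$, the label is $1$ if $h^*(x_t)=1$. Otherwise it is $1$ with probability $(\frac12-\varepsilon)/(1-\varepsilon)$.

Hypotheses err only in informative rounds, so $L^*\le L$.

In every round, $h^*$ is a Bayes predictor. The expected excess loss of a prediction $\widehat y_t$ over $h^*$ is $\mathbb E[\omega_t\mathbb I\{\widehat y_t\ne h^*(x_t)\}]$ for a weight $\omega_t\in[0,1]$. In window $j$, this weight is $1$ when $h^*(x_t)=1$ and $\varepsilon/(1-\varepsilon)$ otherwise.

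*Step (ii): a reference run.* Run the forecaster a second time with the same inputs, labels and internal randomness, but with the oracle for $\mathcal H_0$. Denote its predictions by $\widehat y^{\,0}_t$.

Let $\mathcal D$ be the event that, before the first input of window $j$, the true oracle returns a function outside $\mathcal H_0$. Until that input, the true run is symmetric in the $n^3+1$ functions, and each call singles out at most one of them. Treating the event $VC(\mathcal H)>d$ separately gives

$$\mathbb P(\mathcal D)\le q/n^3+n^{-2}.$$

Say that a call is *in* a window if it occurs between that window's first input and its last prediction. With probability at least $1/2$ there are at least $L$ informative rounds. Their inputs are distinct except with probability $n^{-2}$. Given distinct informative inputs, their labels are independent fair bits whatever $j$ and $\mathcal H_0$ are, so $j$ is independent of the reference run.

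The reference run makes at most $q$ calls in expectation whenever $VC(\mathcal H_0)\le d$. Thus window $j$ is completed, has no repeated informative input, and contains no call of the reference run with probability at least

$$\tfrac12-2n^{-2}-\tfrac18\ge\tfrac13.$$

*Step (iii): the regret.* Let $\mathcal A_t$ be the event that $t$ is an informative round of window $j$, that $x_t$ has not appeared before, and that the reference run has made no call in the window before predicting in round $t$. Step (ii) gives $\sum_t\mathbb P(\mathcal A_t)\ge w/3$.

On $\mathcal A_t$, the value $h^*(x_t)$ is Bernoulli$(\varepsilon)$ conditionally on $j$ and the history of the reference run. Either prediction therefore has expected excess loss $\varepsilon$. On $\mathcal A_t\setminus\mathcal D$ we have $\widehat y_t=\widehat y_t^{\,0}$. Consequently,

$$\mathbb ER_n\ge\varepsilon\sum_t\mathbb P(\mathcal A_t)-n\,\mathbb P(\mathcal D)\ge\frac{\varepsilon L}{48q}-\frac2n .$$

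Classes with $VC(\mathcal H)>d$ contribute at most $1/n$ to this expectation. Hence some instance with $VC(\mathcal H)\le d$ satisfies the claim. □

For $d\asymp\log n$, Theorem 2 matches (9) up to logarithmic factors. For each fixed $d$, it shows that regret $\widetilde O(\sqrt n)$ requires $n^{1/2-8/d}$ calls, up to logarithmic factors.

## 5. Extensions

### 5.1. High-probability bounds

Restarting CLL gives a high-probability guarantee in terms of the realized loss $L_n^*$.

**Theorem 3.** *There is a proper oracle forecaster such that, for every $P$ and every oblivious adversary, with probability at least $1-1/n$,*

$$\max\{R_n,Q_n\}\le C\big(\sqrt{dL_n^*\log n}+d\log n\big)\log^4n .$$

*Proof.* Take $\eta=1$. Define the *cost* of a run of CLL as its number of calls plus its sum of end-of-block gaps. The learner can track the cost, since it learns each gap when it computes the next leader. By the proof of Theorem 1, if the labels ensure $L_n^*\le L$, then the expected cost is at most

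$$\Phi(L)=C(\sqrt{uL}+u)\log^3n.$$

Proceed in phases. Each phase starts CLL afresh, with horizon $n$, using only its own rounds. It ends at the first block boundary at which its cost exceeds its budget. Use the budgets $1,2,4,\dots$, each for $k=\lceil4\log_2n\rceil$ consecutive phases.

*Step (i): the budgets reached.* Fix a budget $W\ge2\Phi(0)$, and let $L$ be the largest integer with $2\Phi(L)\le W$. We claim that, given the past, a phase with budget $W$ has probability at most $1/2$ of ending with its best loss at most $L$.

To see this, modify the labels of the phase. Keep the true labels until the next one would push the best loss above $L$, or until the game ends. From then on, label by a current minimizer. The modified run has best loss at most $L$, and it agrees with the phase on the event in question. Markov's inequality proves the claim.

At most $n$ budgets are used. So, except with probability $n2^{-k}\le n^{-3}$, the learner never passes the first budget that is at least $2\Phi(L_n^*)$. In that case there are $O(k\log n)$ phases, and their budgets sum to $O(k\Phi(L_n^*))$.

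*Step (ii): overshoot.* Work on $\mathcal E_x\cap\mathcal E_\zeta$, with time measured from the start of the phase. Let $I$ be an initial part of a certified block $(t,m)$ with $m\ge2$. For any $h$,

$$D_I(h,g_t)\le4(m/t)D_t(h,g_t)+5u.$$

The score that $h$ gains over $g_t$ on $I$ is at most

$$2D_I(h,g_t)+2u\le8(m/t)D_t(h,g_t)+12u.$$

Since $a_{t,m}\ge8m/t$ and $\gamma_t\ge0$, condition (1) bounds the resulting gap of $g_t$ by $8b+12u\le Cu$. A block of length one also has gap at most $Cu$, and each block uses $O(\log n)$ calls. Thus every phase exceeds its budget by at most $Cu$, and the total cost is $O(k\Phi(L_n^*))$. This bounds $Q_n$.

*Step (iii): the regret.* Let $h^*$ minimize $L_n$. Applying (8) in every phase gives

$$R_n\le Ck\Phi(L_n^*)+\sum_{s\le n}\zeta_s\big(h^*(x_s)-h_s(x_s)\big).$$

Given all inputs and labels, the last sum is a martingale with at most $R_n+2L_n^*$ nonzero coefficients. Put $\theta=1/(4\sqrt{L_n^*+1})$. Apply Markov's inequality to the exponential supermartingale given by (2). Except with probability $n^{-3}$, the sum is at most

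$$2\theta(R_n+2L_n^*)+3\theta^{-1}\log n.$$

Rearranging proves the regret bound. The failure probabilities total $2n^{-3}+2n^{-6}\le1/n$. □

### 5.2. Adaptive adversaries

An adaptive adversary could learn about noise that is reused. Redrawing the noise in every round preserves the small-loss bound.

**Theorem 4.** *In round $t$, let the learner draw fresh Laplace variables and play the oracle's minimizer of $L_{t-1}+Z_{t-1}$. This uses one call per round and requires no knowledge of $n$, $d$ or $L^*$. Against every adaptive adversary,*

$$\mathbb ER_n\le C\big(\sqrt{dL^*\log n}+d\log n\big)\log^2n .$$

*Proof.* Introduce an auxiliary noise sequence that is independent of the game. Use it to define the leaders $g_t$ on the realized data, with $\eta=1$. The data $(x_s,y_s)_{s\le t}$ are independent of both the auxiliary noise and the noise drawn in round $t$. Hence $\mathbb E\ell_t(h_t)=\mathbb E\ell_t(g_{t-1})$.

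With respect to the auxiliary noise, the adversary is oblivious: the learner's actual noise can be counted as part of the adversary's private randomness. Identity (8) with blocks of length one, together with Lemma 4, gives

$$\mathbb ER_n\le2+\sum_{t=1}^{n-1}\frac{C\Lambda\log n}{t}\le C\Lambda\log^2n.\qquad\square$$

## 6. Related Works

Table 1 compares guarantees for an unknown input distribution, omitting constant factors.

| Method | Regret | Use of $\mathcal H$ |
|---|---|---|
| Lazaric & Munos (2012) | $\sqrt{dn\log n}$ | $n^{O(d)}$ experts |
| Exponential weights on the cover of Wu & Szpankowski (2026) | $\sqrt{dL^*\log n}+d\log n$ | $n^{O(d)}$ experts |
| Buzaglo & Hazan (2026) | $\sqrt{dn}\log^{5/2}n$ | $n$ calls |
| Voitovych et al. (2026) | $d\sqrt n\log^2n$ | $n$ calls |
| Theorem 4 (adaptive) | $\sqrt{dL^*}\log^{5/2}n+d\log^3n$ | $n$ calls |
| Theorem 1 (oblivious) | $\widetilde O(\sqrt{dL^*}+d)$ | $\widetilde O(\sqrt{dL^*}+d)$ calls |

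*Table 1: Regret and computation in hybrid classification.*

The closest work is that of Buzaglo & Hazan (2026). Perturbing the observed inputs, measuring stability through the disagreement of near-leaders, and the hold-out argument in Lemma 2 all come from their analysis. They allow general bounded losses, whereas our small-loss bounds use the zero-one loss. Voitovych et al. (2026) analyze Gaussian perturbations for the broader class of smoothed inputs. Their small-loss refinement gives $\widetilde O(\sqrt{dn})$ in the realizable i.i.d. case, where ours gives $\widetilde O(d)$. Okoroafor et al. (2026) obtain efficient rates when the adversary is restricted to a known class.

Lazy perturbed leaders go back to Kalai & Vempala (2005). They save oracle calls by keeping a perturbed loss vector of fixed dimension unchanged in most rounds. In our setting, every new input may add a coordinate. Accumulating independent perturbations over time is due to Devroye et al. (2013), and switching budgets are studied by Altschuler & Talwar (2018). A bound on switches does not by itself bound calls, since the learner must discover when to switch. Test (1) and Lemma 4 address this difficulty. The Laplace identity in Lemma 3 plays the role that Gaussian integration by parts has in Abernethy et al. (2014).

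For adversarial inputs, Hazan & Koren (2016) show that an ERM oracle does not in general make online learning efficient. Attias et al. (2026) study trade-offs between regret and oracle complexity for Littlestone classes.

## 7. Conclusions

With i.i.d. inputs and labels that do not react to the learner's random choices, $\widetilde O(\sqrt{dL^*}+d)$ retrainings suffice for regret of the same order. The square-root dependence on $L^*$ cannot be improved for all VC classes. Three questions remain open here.

- **Adaptive labels.** Can regret $\widetilde O(\sqrt{dn})$ be achieved with polynomially fewer than $n$ calls when the adversary observes the predictions?
- **Dependence on the dimension.** For $d\ge\log n$, the bounds (9) and Theorem 2 differ by a factor $\widetilde O(d)$. For fixed $d$, the exact exponent of $n$ is undetermined.
- **Logarithmic factors.** Can the regret and the number of calls both be $O(\sqrt{dn})$?
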